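\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\kl}{D_{\mathrm{kl}}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\OO}{\mathcal{O}}

\title{A Short Proof of the Generalization Bound for\\
Stability Regularized Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cory-Wright and G\'omez bound the test error of a model by its $k$-fold cross-validation error, a function of its empirical hypothesis stability, and a sampling term. We give a half-page proof of their theorem. It applies Markov's inequality once and then multiplies over the folds. The fold sizes never appear, and the factor $\log(2k|\Theta|/\delta)$ in the sampling term improves to $\log(2|\Theta|/\delta)$. We also give an elementary proof of their second theorem, which locates the signal-to-noise threshold for stability regularization in ridge regression. There, negative moments of a normal variable replace tools from empirical process theory and polynomial anticoncentration, and the range of exponents in the error bound doubles.
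\end{abstract}

\section{Introduction}
Cross-validation \citep{stone1974,geisser1975} scores $k$ models, each trained with one fold withheld. The model that is deployed is usually none of these, because it is refitted on the whole sample. A guarantee for the deployed model must therefore account for both the noise in the score and the effect of refitting.

The main result of \citet[Theorem~2]{cwg2025} is such a guarantee. It measures the effect of refitting by a quantity that can be computed from the data, and it motivates their proposal to penalize that quantity when tuning hyperparameters. Their proof builds a confidence bound for each fold, with a width that depends on the size of the fold. It then recombines these bounds by weighting, a union bound, and the Cauchy--Schwarz inequality, and invokes a separate lemma on the inverse of the relative entropy. Yet the conclusion does not mention the fold sizes. It is natural to ask: \emph{can the bound be reached directly, without constructing these confidence bounds?}

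We show that it can. We attach to each held-out observation a positive factor whose conditional mean is at most one. The product of the factors within a fold also has mean at most one, while the product over all folds is an explicit function of the cross-validation error and the test errors of the $k$ models. The theorem then follows from one chain of inequalities, in a slightly stronger form.

\subsection{Literature Review}
We draw on three lines of work: (i) stability bounds for cross-validation, (ii) concentration under arbitrary dependence between folds, and (iii) margin arguments for plug-in decisions.

Comparing a fitted model with models fitted to subsamples goes back to \citet{rogers1978} and \citet{devroye1979}, and was developed by \citet{kearns1997} and \citet{bousquet2002}. The empirical stability measure used here, its confidence radius, and the two theorems that we reprove are due to \citet{cwg2025}. We keep their use of the triangle inequality to pass from the fold models to the refitted model. We know of no other proof of either theorem.

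In the second line, \citet{hoeffding1963} and \citet{janson2004} control dependent sums by splitting them into independent sums and using convexity. For cross-validation, \citet{blum1999} compare the $k$-fold estimate with a single hold-out estimate, \citet{cornec2010} combines Jensen's inequality with Hoeffding's lemma for folds of equal size, and \citet[Section~5.5]{gorriz2026} combines foldwise exponential moments by H\"older's inequality. Averaging nonnegative statistics of mean at most one before applying Markov's inequality is the device of \citet{wasserman2020} and \citet{vovk2021}. Our probabilistic step is an instance of these ideas, and we do not claim it as a new concentration inequality. \citet{nachum2025} and \citet{du2026} show that cross-validation errors of order $\sqrt{k/n}$ do occur for some learners.

Finally, a perturbed comparison can change sign only when its margin is small. This observation underlies the analysis of plug-in classifiers \citep{audibert2007} and the ridge regression analysis of \citet{cwg2025}, whose reduction to finitely many sign comparisons we retain. We change the coupling, the treatment of the stability penalty, and the control of the margins.

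\subsection{Contributions and Structure}
We make two contributions. First, we give a self-contained proof of the main theorem of \citet{cwg2025}, under the same hypotheses and with a smaller sampling term (Theorem~\ref{thm:gen}). The original proof is already elementary, so the gain lies in the number of steps. Second, we reprove their ridge regression theorem with a better rate (Theorem~\ref{thm:ridge}). Here the gain lies in the tools: we dispense with symmetrization, the contraction principle, singular-value bounds for Gaussian matrices, and the inequality of \citet{carbery2001}. Neither proof invokes a result of \citet{cwg2025}.

Section~\ref{sec:gen} states the generalization bound, which is proved in Appendix~\ref{app:gen}. A reader interested only in the main theorem needs nothing else. Section~\ref{sec:ridge} and Appendix~\ref{app:ridge} treat ridge regression.

\section{Cross-Validation and Empirical Stability}\label{sec:gen}
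Section~\ref{ssec:setup} recalls the setting, and Section~\ref{ssec:bound} states the bound and compares the two proofs. Section~\ref{ssec:nest} describes the nested procedure that the bound motivates.

\subsection{Setup and Notation}\label{ssec:setup}
The observations $z_i=(x_i,y_i)$, $i\in[n]$, are i.i.d.\ with law $\mathcal D$. A partition $\N_1,\dots,\N_k$ of $[n]$ into folds of arbitrary sizes and a finite candidate set $\Theta$ are fixed independently of the data. For $\theta\in\Theta$, let $f_\theta(z)$ be the loss at $z$ of the model trained on all observations, and let $f_{j,\theta}(z)$ be the loss of the model trained without fold $j$. All losses lie in $[0,M]$. For a possibly data-dependent function $f$, write $Pf:=\int f\,d\mathcal D$ and $P_nf:=\frac1n\sum_i f(z_i)$. Thus $Pf_\theta$ is the test error. With $\Delta_{j,\theta}:=|f_{j,\theta}-f_\theta|$, the cross-validation error and the empirical hypothesis stability are
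\[
h(\theta):=\frac1n\sum_{j\in[k]}\sum_{i\in\N_j}f_{j,\theta}(z_i),
\qquad
\hat\mu_h(\theta):=\max_{j\in[k]}P_n\Delta_{j,\theta}.
\]
Let $\kl(a\|b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$ be the Bernoulli relative entropy, and let
\[
q_+(a,c):=\sup\{b\in[a,1]:\kl(a\|b)\le c\}.
\]
Finally, let $\Delta^T_{j,\theta}$ be the function $\Delta_{j,\theta}$ obtained by training on an arbitrary dataset $T$ of size $n$. The radius $c_\Theta(\delta)$ is any deterministic number for which
\begin{equation}\label{eq:radius}
\mathbb P\Big\{\sup_{T,j,\theta}\kl\big(P_n\Delta^T_{j,\theta}/M\,\big\|\,P\Delta^T_{j,\theta}/M\big)>c_\Theta(\delta)\Big\}\le\delta.
\end{equation}
These are the definitions of \citet{cwg2025}, in shorter notation.

\subsection{Generalization Bound}\label{ssec:bound}
Our main result is the following (proof in Appendix~\ref{app:genproof}).

\begin{theorem}\label{thm:gen}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
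\begin{equation}\label{eq:gen}
Pf_\theta\le h(\theta)+Mq_+\Big(\frac{\hat\mu_h(\theta)}M,\,c_\Theta(\delta/2)\Big)
+M\sqrt{\frac{k\log(2|\Theta|/\delta)}{2n}}.
\end{equation}
\end{theorem}

Theorem~2 of \citet{cwg2025} is the same statement with the larger factor $\log(2k|\Theta|/\delta)$, so it follows at once. They also give instances in which their bound is an equality on an event of positive probability. This is consistent with Theorem~\ref{thm:gen}, which allows an exceptional event of probability $\delta$.

Two choices shorten the proof. First, we use the same exponential tilt for every observation, instead of optimizing a deviation bound for each fold. Each observation then pays the same allowance, and the allowances add up in the same way for every partition. This removes the fold weights, the fold-specific thresholds, the union bound over folds, and the Cauchy--Schwarz step. Second, we check directly that each $P\Delta_{j,\theta}/M$ exceeding $\hat\mu_h(\theta)/M$ is feasible in the supremum defining the $q_+$ term of \eqref{eq:gen}. This takes one line and makes it unnecessary to study $q_+$ as a function.

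\subsection{Stability Regularization and Nesting}\label{ssec:nest}
For a weight $\lambda\ge0$ and a set $S$ of folds, the \emph{$\lambda$-rule on $S$} selects a minimizer of $h+\lambda\hat\mu_h$, with both terms computed from the folds in $S$ alone. To score $\lambda$, run the $\lambda$-rule on the folds other than $j$, fit its choice on those folds, evaluate it on fold $j$, and add the held-out losses over all $j$. The \emph{nested procedure} of \citet{cwg2025} chooses the weight with the lowest score in a finite set $\Lambda$, preferring the smaller weight in a tie, and runs that rule on $[k]$. Ordinary cross-validation (kCV) is the $0$-rule on $[k]$.

Our proof uses nothing about the training of $f_{j,\theta}$ except that it ignores fold $j$. Hence Theorem~\ref{thm:gen} also applies when the candidates are the $\lambda$-rules themselves. This gives Corollary~4 of \citet{cwg2025}, again without the factor $k$ inside the logarithm.

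\section{Analysis of the Nested Procedure in a Ridge Regression Setting}\label{sec:ridge}
This section recalls the Gaussian model of \citet[Section~3]{cwg2025}, describes its limit (Proposition~\ref{prop:limit}), and bounds the distance to that limit (Theorem~\ref{thm:ridge}).

Let $y_i=x_i^\top\beta_\star+\varepsilon_i$, where $x_i\sim N(0,\Sigma_x)$, $\beta_\star\sim N(0,\Sigma_\beta)$, and $\varepsilon_i\sim N(0,\sigma^2)$ are all independent, with $0\prec\Sigma_x\prec2\nu^2I_p$ and $0\prec\Sigma_\beta\prec2\tau^2I_p$. There are $k\ge3$ folds of size $m=n/k$, and the loss is the squared error. The ridge fit at level $\gamma$ minimizes the average training loss plus $\|b\|^2/\gamma$. We take $\Theta=\{\gamma_1,\gamma_2\}$ with $0<\gamma_1<\gamma_2$, and $\Lambda=\{0,\lambda_1\}$ with $\lambda_1>0$. For $a\in\{1,2\}$, put
\begin{gather*}
r:=\frac{n\nu^2\tau^2}{\sigma^2},\qquad
\kappa_a:=\frac1{\gamma_a\nu^2},\qquad
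c_a:=\frac1{1+\kappa_a},\qquad c_+:=c_1+c_2,\\
r^\star:=\frac{c_+}{2-c_+},\qquad s:=(c_2-c_1)(2-c_+).
\end{gather*}
Note that $0<c_1<c_2<1$. The quantity of interest and the small parameter are
\begin{align*}
G_m(r)&:=\frac{\E[\Test_{\rm nested}-\Test_{\rm kCV}]}{p\nu^2\tau^2},\\
d_m&:=\big\|\Sigma_x^{1/2}/\nu-I_p\big\|_{\rm op}+\big\|\Sigma_\beta^{1/2}/\tau-I_p\big\|_{\rm op}
+\sqrt{\frac{p+\log(2k)}m},
\end{align*}
where $\Test$ denotes the test error of the full-sample fit at the selected level.

In the limit, fold $j$ is represented by $Z_j:=B+\sqrt{k/r}\,E_j$, where $B,E_1,\dots,E_k$ are independent $N(0,I_p)$ vectors. Write $\bar Z_S$ for the average of the $Z_j$ over $j\in S$, and set $\bar Z:=\bar Z_{[k]}$ and $S-j:=S\setminus\{j\}$. For $J\subseteq S\subseteq[k]$ with $|S|\ge k-1$, define the quadratic form
\begin{equation}\label{eq:V}
\begin{aligned}
V_{S,J}&:=\sum_{j\in J}\big(\|Z_j-c_1\bar Z_{S-j}\|^2-\|Z_j-c_2\bar Z_{S-j}\|^2\big)\\
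&=(c_2-c_1)\sum_{j\in J}\bar Z_{S-j}^\top(2Z_j-c_+\bar Z_{S-j}).
\end{aligned}
\end{equation}
Limiting cross-validation on $S$ prefers $\gamma_2$ when $V_{S,S}>0$. Let $J^\star:=\{j:V_{[k]-j,[k]-j}>0\}$, and define
\[
D:=\{V_{[k],[k]}>0,\ V_{[k],J^\star}<0\},\qquad
\Pi(r):=\frac{\E[\|\bar Z\|^2 1_D]}{p(1+1/r)},\qquad
g(r):=s\,\frac{r-r^\star}r\,\Pi(r).
\]
The event $D$ is the disagreement event $D_{\rm ref}$ of \citet{cwg2025}. We need the following part of their Proposition~6, which we reprove in Appendix~\ref{app:limit}.

\begin{proposition}\label{prop:limit}
Let $\Gamma:=\|c_1\bar Z-B\|^2-\|c_2\bar Z-B\|^2$. Then $g(r)=\E[\Gamma1_D]/p$. Moreover, $\Pi_R:=\inf_{r\in R}\Pi(r)>0$ for every compact interval $R\subset(0,\infty)$.
\end{proposition}

We can now compare the finite sample with its limit (proof in Appendix~\ref{app:ridgeproof}).

\begin{theorem}\label{thm:ridge}
Let $R\subset(0,\infty)$ be a compact interval and let $\alpha\in(0,1)$. There is a constant $C_\alpha$, depending only on $p,k,\kappa_1,\kappa_2,\lambda_1,R$, and $\alpha$, such that
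\begin{equation}\label{eq:ridge}
\sup_{r\in R}|G_m(r)-g(r)|\le C_\alpha d_m^\alpha.
\end{equation}
Put $\rho_m:=C_\alpha d_m^\alpha/(s\Pi_R)$. For $r\in R$, we have $G_m(r)<0$ if $r<r^\star/(1+\rho_m)$, and $G_m(r)>0$ if $\rho_m<1$ and $r>r^\star/(1-\rho_m)$.
\end{theorem}

In particular, when $\rho_m<1$, all zeros of $G_m$ in $R$ lie between these two thresholds. If $\Sigma_x=\nu^2I_p$ and $\Sigma_\beta=\tau^2I_p$, then $\rho_m=O(m^{-\alpha/2})$. Theorem~7 of \citet{cwg2025} is the case $\alpha=(q-1)/(2q+1)$ for even $q\ge4$, which covers only exponents below $1/2$.

\section{Conclusion}
The generalization bound of \citet{cwg2025} follows from Hoeffding's lemma, one use of Markov's inequality, and convexity. Their ridge regression theorem follows from moment estimates and the integrability of $|u|^{-\alpha}$ near zero. In both cases the simpler argument gives a stronger conclusion. We have not determined whether \eqref{eq:ridge} holds at $\alpha=1$.

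\appendix
\section{Proofs Omitted from Section~\ref{sec:gen}}\label{app:gen}
We first prove Theorem~\ref{thm:gen} and then recall the one classical lemma that it uses.

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:genproof}
\begin{proof}
We exhibit an event of probability at least $1-\delta$ and read off \eqref{eq:gen} on it. Rescale so that $M=1$, put $c:=c_\Theta(\delta/2)$, let $t$ be the square root in \eqref{eq:gen}, and define
\[
W_{j,\theta}:=\prod_{i\in\N_j}\exp\Big\{4t\Big(Pf_{j,\theta}-f_{j,\theta}(z_i)-\frac t2\Big)\Big\}.
\]
Given the data outside fold $j$, the factors are independent, and each has mean at most one by Lemma~\ref{lem:hoeffding} with $u=4t$. Thus $\E W_{j,\theta}\le1$. By Markov's inequality and \eqref{eq:radius}, with probability at least $1-\delta$ we have both
\[
\sum_{j,\theta}W_{j,\theta}\le\frac{2k|\Theta|}\delta
\qquad\text{and}\qquad
\max_{j,\theta}\kl(P_n\Delta_{j,\theta}\|P\Delta_{j,\theta})\le c.
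\]

On this event, take any $\theta$ and write $\mu:=\hat\mu_h(\theta)$ and $q:=q_+(\mu,c)$. For each $j$, the number $b:=P\Delta_{j,\theta}$ is at most $q$. Indeed, either $b\le\mu\le q$, or $P_n\Delta_{j,\theta}\le\mu<b$, in which case $\kl(\mu\|b)\le c$ because $\kl(\cdot\|b)$ is convex and vanishes at $b$. Hence $Pf_{j,\theta}\ge Pf_\theta-q$ for every $j$, and the arithmetic--geometric mean inequality gives
\[
\exp\Big\{\frac{4nt}k\Big(Pf_\theta-q-h(\theta)-\frac t2\Big)\Big\}
\le\prod_{j}W_{j,\theta}^{1/k}
\le\frac1k\sum_{j}W_{j,\theta}
\le\frac{2|\Theta|}\delta
=\exp\Big\{\frac{4nt}k\cdot\frac t2\Big\}.
\]
Comparing exponents yields $Pf_\theta\le h(\theta)+q+t$.
\end{proof}

The arithmetic--geometric mean inequality serves only to improve the logarithm. For the original bound, it suffices to note that each $W_{j,\theta}$ is at most $2k|\Theta|/\delta$.

\subsection{Hoeffding's Lemma}
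\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
If $X$ takes values in $[0,1]$, then $\E e^{u(\E X-X)}\le e^{u^2/8}$ for all real $u$.
\end{lemma}
\begin{proof}
The logarithm $\psi(u)$ of the left side satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $X$ under an exponentially tilted law, which is at most $1/4$ because $|X-1/2|\le1/2$. Hence $\psi(u)\le u^2/8$.
\end{proof}

\section{Proofs Omitted from Section~\ref{sec:ridge}}\label{app:ridge}
Dividing $x_i$ by $\nu$ and $y_i$ by $\nu\tau$, and replacing $1/\gamma_a$ by $\kappa_a$, divides every loss by $\nu^2\tau^2$ and changes no selection. We therefore take $\nu=\tau=1$, so that $\sigma^2=km/r$.

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
The calculation and the example below follow \citet{cwg2025}. We include them so that the proof of Theorem~\ref{thm:ridge} is complete.

\begin{proof}
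The vector $B-\frac r{1+r}\bar Z$ is uncorrelated with $Z:=(Z_1,\dots,Z_k)$, hence independent of it. Therefore
\[
\E[\Gamma\mid Z]=(c_2-c_1)\Big(\frac{2r}{1+r}-c_+\Big)\|\bar Z\|^2=s\,\frac{r-r^\star}{1+r}\,\|\bar Z\|^2,
\]
which gives the formula for $g$.

The density of $Z$ is positive and jointly continuous in its argument and $r$. Since $D$, viewed as a subset of $\mathbb R^{kp}$, does not depend on $r$, it remains to find an interior point of $D$. Let $e$ be a unit vector, and take $Z_1=\dots=Z_{k-1}=e$ and $Z_k=(1-x)e$ with $x>0$. If $k\in S$ and $|S|=K$, then \eqref{eq:V} gives $V_{S,S}=(c_2-c_1)F_K(x)$, where
\[
F_K(x)=(2-c_+-2x)+(K-1-x)\Big(2-c_++\frac{c_+x}{K-1}\Big)=(2-c_+)(K-2x)-\frac{c_+x^2}{K-1}.
\]
By the second expression, $F_{k-1}<F_k$, and $F_k$ decreases from a positive value to $-\infty$. Choose $x$ just below the positive zero of $F_k$, so that $F_{k-1}(x)<0<F_k(x)$. Then $2-c_+-2x<0$, since otherwise $x<1$ and the first expression would give $F_{k-1}(x)>0$. Also $V_{[k]-k,[k]-k}>0$, because the first $k-1$ blocks equal $e$. Thus $V_{[k],[k]}>0$, $J^\star=\{k\}$, and $V_{[k],\{k\}}=(c_2-c_1)(2-c_+-2x)<0$. All comparisons are strict, so the point is interior to $D$.
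\end{proof}

\subsection{Proof of Theorem~\ref{thm:ridge}}\label{app:ridgeproof}
We pair each comparison $U$ made by the two procedures with a reference variable $V$. Lemma~\ref{lem:close} says that $U$ is close to $V$, and Lemma~\ref{lem:margin} says that $V$ is rarely close to zero. We state the lemmas, deduce the theorem, and then prove them.

Write $d:=d_m$, and note that $d\le2+\sqrt{p+\log(2k)}$. Constants may depend on $p,k,\kappa_1,\kappa_2,\lambda_1,R$ and their own subscripts, but on nothing else. For a random scalar, vector, or matrix, $X=\OO(\epsilon)$ means that $(\E\|X\|^t)^{1/t}\le C_t\epsilon$ for every $t\ge1$. By Minkowski's inequality, this property is preserved by averages, and by sums and maxima of boundedly many terms. By H\"older's inequality, $\OO(\epsilon)\OO(\epsilon')=\OO(\epsilon\epsilon')$. Neither rule requires independence.

Write $x_i=\Sigma_x^{1/2}\xi_i$, $\beta_\star=\Sigma_\beta^{1/2}B$, and $\varepsilon_i=\sigma\eta_i$, with $\xi_i$, $B$, and $\eta_i$ independent and standard normal. Set
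\[
\chi_j:=\Big(\frac1m\sum_{i\in\N_j}\eta_i^2\Big)^{1/2},\qquad
E_j:=\frac1{\chi_j\sqrt m}\sum_{i\in\N_j}\eta_i\xi_i.
\]
The vector $E_j$ depends only on $(\xi_i,\eta_i)_{i\in\N_j}$, and it is $N(0,I_p)$ given the $\eta_i$. Thus $B,E_1,\dots,E_k$ are independent and standard normal, and we use them to define $Z$.

For a set $S$ of folds, let $\mathcal I_S:=\bigcup_{j\in S}\N_j$. Let $b_{a,S}$ and $\hat\mu_{a,S}$ be the ridge fit and the empirical stability at level $\gamma_a$ on these observations. For $|S|\ge k-1$ and $J\subseteq S$, define
\begin{align*}
U_{S,J}&:=\frac1m\sum_{j\in J}\sum_{i\in\N_j}\big[(y_i-x_i^\top b_{1,S-j})^2-(y_i-x_i^\top b_{2,S-j})^2\big],\\
U_S&:=\frac1{2\sigma}\Big(\hat\mu_{2,S}-\hat\mu_{1,S}-\frac{U_{S,S}}{\lambda_1|S|}\Big),\\
V_S&:=(c_2-c_1)L_S,\qquad
L_S:=\max_{j\in S}\frac1{m|S|}\sum_{i\in\mathcal I_S}\big|\eta_ix_i^\top(\bar Z_S-\bar Z_{S-j})\big|.
\end{align*}
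The $0$-rule on $S$ selects $\gamma_2$ if $U_{S,S}>0$ and $\gamma_1$ if $U_{S,S}<0$. The $\lambda_1$-rule on $S$ selects $\gamma_1$ if $U_S>0$. Let $\mathcal C$ consist of the pairs $(U_S,V_S)$ and the pairs $(U_{S,J},V_{S,J})$ with $J\ne\emptyset$. Its size depends only on $k$. We will not need the limit of the empirical average $L_S$, which is why no uniform law of large numbers appears. Finally, let $\Gamma_m$ be the test error of $b_{1,[k]}$ minus that of $b_{2,[k]}$.

\begin{lemma}\label{lem:close}
We have $\Gamma_m=\Gamma+\OO(d)$, and $U=V+\OO(d)$ for every $(U,V)\in\mathcal C$.
\end{lemma}

\begin{lemma}\label{lem:margin}
If $d\le1/2$, then $\E|V|^{-\alpha}\le C_\alpha$ for every $\alpha\in(0,1)$ and every $(U,V)\in\mathcal C$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
We show that matching signs force matching selections, and then bound the cost of a mismatch. Write $\Test_{\rm nested}-\Test_{\rm kCV}=\iota\Gamma_m$, where $\iota\in\{-1,0,1\}$ is the index of the level chosen by kCV minus the index chosen by the nested procedure. By Proposition~\ref{prop:limit},
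\[
p\,|G_m(r)-g(r)|\le\E|\iota\Gamma_m-1_D\Gamma|.
\]
Both $\Gamma$ and $\Gamma_m$ are $\OO(1)$, which proves \eqref{eq:ridge} for $d>1/2$. Assume now that $d\le1/2$.

Suppose that $UV>0$ for all pairs in $\mathcal C$. Since $V_S\ge0$, the $\lambda_1$-rule selects $\gamma_1$ on every $S$. The $0$-rule on $[k]-j$ selects $\gamma_2$ exactly when $j\in J^\star$. The score of $\lambda_1$ minus the score of $0$ is therefore $mU_{[k],J^\star}$, and the nested procedure chooses $\lambda_1$ exactly when $V_{[k],J^\star}<0$. (If $J^\star$ is empty, the scores tie and it chooses $0$.) Since kCV selects $\gamma_2$ exactly when $V_{[k],[k]}>0$, we obtain $\iota=1_D$.

On the other hand, $UV\le0$ implies $|U-V|\ge|V|$, and $V\ne0$ almost surely by Lemma~\ref{lem:margin}. Hence, almost surely,
\[
|\iota\Gamma_m-1_D\Gamma|\le|\Gamma_m-\Gamma|+2\sum_{(U,V)\in\mathcal C}|\Gamma|\,|U-V|^\alpha\,|V|^{-\alpha}.
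\]
By Lemma~\ref{lem:close}, the first term is $\OO(d)$ and $|\Gamma|\,|U-V|^\alpha=\OO(d^\alpha)$. By Lemma~\ref{lem:margin}, $|V|^{-\alpha}$ is bounded in $L^t$ for any fixed $t\in(1,1/\alpha)$. H\"older's inequality now gives \eqref{eq:ridge}.

Finally, the two conditions on $r$ in the theorem say that $1-r^\star/r<-\rho_m$ and $1-r^\star/r>\rho_m$, respectively. In either case $|g(r)|>s\rho_m\Pi_R=C_\alpha d^\alpha$, so $G_m(r)$ has the sign of $g(r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
We approximate the fitted coefficients and substitute them into each comparison. An average of $m$ independent centered $\OO(1)$ variables is $\OO(m^{-1/2})$: for an integer $t$, at most $C_tm^t$ terms in the expansion of the $2t$th power of their sum have nonzero mean. Hence $|\chi_j-1|\le|\chi_j^2-1|=\OO(d)$, and
\begin{align*}
A_j&:=\frac1m\sum_{i\in\N_j}x_ix_i^\top=I_p+\OO(d),\\
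u_j&:=\frac1m\sum_{i\in\N_j}x_iy_i=A_j\Sigma_\beta^{1/2}B+\sqrt{k/r}\,\chi_j\Sigma_x^{1/2}E_j=Z_j+\OO(d).
\end{align*}
For nonempty $S$, let $\bar A_S$ and $\bar u_S$ be the averages over $S$. The matrix $Q:=(\bar A_S+\kappa_aI_p)^{-1}$ has norm at most $1/\kappa_a$, so $Q-c_aI_p=c_aQ(I_p-\bar A_S)=\OO(d)$. Therefore
\[
b_{a,S}=Q\bar u_S=c_a\bar Z_S+\OO(d).
\]
Up to terms that do not depend on $b$, the test error of $b$ is $\|\Sigma_x^{1/2}(b-\beta_\star)\|^2$, and its average loss on fold $j$ is $b^\top A_jb-2u_j^\top b$. Substitution gives $\Gamma_m=\Gamma+\OO(d)$ and $U_{S,J}=V_{S,J}+\OO(d)$.

For the stability, put $b:=b_{a,S}$ and $b':=b_{a,S-j}$. Since $1/\sigma=\OO(d)$, we have, uniformly in $i$,
\begin{align*}
\frac{(y_i-x_i^\top b')^2-(y_i-x_i^\top b)^2}{2\sigma}
&=x_i^\top(b-b')\Big(\eta_i+\frac{x_i^\top(2\beta_\star-b-b')}{2\sigma}\Big)\\
&=c_a\eta_ix_i^\top(\bar Z_S-\bar Z_{S-j})+\OO(d).
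\end{align*}
Taking absolute values, averaging over $i$, and maximizing over $j$ gives $\hat\mu_{a,S}/(2\sigma)=c_aL_S+\OO(d)$. As $U_{S,S}/\sigma=\OO(d)$, it follows that $U_S=V_S+\OO(d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
We reduce both kinds of reference variable to one estimate. If $X$ is normal with any mean and standard deviation $v>0$, then $X/v$ has density at most $1/2$, so
\begin{equation}\label{eq:neg}
\E|X|^{-\alpha}\le\Big(1+\int_0^1u^{-\alpha}\,du\Big)v^{-\alpha}=C_\alpha v^{-\alpha}.
\end{equation}

Consider first $V_S$. Fix $j\in S$ and put $X_i:=\eta_ix_i^\top(\bar Z_S-\bar Z_{S-j})$. Since $u\mapsto u^{-\alpha}$ is decreasing and convex, $L_S^{-\alpha}$ is at most the average of $|X_i|^{-\alpha}$ over $i\in\mathcal I_S$. Given $i$, choose $l\in S$ with $i\notin\N_l$, which is possible because $|S|\ge2$. The vector $E_l$ is independent of all the other variables in $X_i$, and its coefficient in $\bar Z_S-\bar Z_{S-j}$ has absolute value at least $k^{-2}\sqrt{k/r}$. Conditional on those other variables, $X_i$ is thus normal with standard deviation at least $k^{-2}\sqrt{k/r}\,|\eta_i|\,\|x_i\|$. Since $d\le1/2$, we have $\|x_i\|\ge\|\xi_i\|/2\ge|\xi_{i1}|/2$. By \eqref{eq:neg},
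\[
\E|X_i|^{-\alpha}\le C_\alpha\,\E|\eta_i|^{-\alpha}\,\E|\xi_{i1}|^{-\alpha}\le C'_\alpha.
\]

Next, write $V_{S,J}=Z^\top HZ$ for a symmetric matrix $H$ determined by $S,J,p,k,\kappa_1,\kappa_2$. By \eqref{eq:V}, this form is positive when all blocks equal the same nonzero vector. It is negative when the only nonzero block is $Z_l$, where $l\in S$ is chosen so that $J\ne\{l\}$. Thus $H$ has eigenvalues of both signs, and a suitable combination of two corresponding eigenvectors gives a unit vector $w$ with $w^\top Hw=0$ and $Hw\ne0$. Decompose $Z=\zeta w+Z^\perp$ with $\zeta:=w^\top Z$. Then
\[
V_{S,J}=(Z^\perp)^\top HZ^\perp+2\zeta\,w^\top HZ^\perp,
\qquad w^\top HZ^\perp=w^\top HZ.
\]
Given $B$, the vector $Z$ is normal with covariance $(k/r)I_{kp}$, so $\zeta$ and $Z^\perp$ are conditionally independent. Given $(B,Z^\perp)$, the variable $V_{S,J}$ is therefore normal with standard deviation $2\sqrt{k/r}\,|w^\top HZ|$. In turn, $w^\top HZ$ is normal with standard deviation at least $\sqrt{k/r}\,\|Hw\|$. Two applications of \eqref{eq:neg} give
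\[
\E|V_{S,J}|^{-\alpha}\le C_\alpha\,\E|w^\top HZ|^{-\alpha}\le C'_\alpha.\qedhere
\]
\end{proof}

\end{document}
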